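# Splitting of the sample makes the smoothing spline Monte Carlo algorithm for American options exponentially unstable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing spline Monte Carlo algorithm of Kohler (2006) chooses the order and the smoothing parameter anew at each exercise date by splitting of the sample. We ask what this choice costs when there are many dates. Consider $T$ dates, samples of size $n$ and continuation values of Sobolev smoothness $k^*$ in dimension $d$. We show that, as soon as two orders compete, the worst case error of the price is $\min\{1,2^Tn^{-k^*/(2k^*+d)}\}$ up to a factor $n^{o(1)}$. Uniform consistency is lost at $T\sim\frac{k^*}{2k^*+d}\log_2n$. Exponential growth also occurs for general grids of parameters, and for the oracle which minimizes the true error of each regression. With parameters held fixed over time the growth is polynomial.

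*AMS classification:* Primary 91G60, 60G40; secondary 62G08, 65C05.

*Key words and phrases:* American options, error propagation, lower bounds, regression based Monte Carlo methods, smoothing spline, splitting of the sample.

## 1 Introduction

Let $X_0,\dots,X_T$ be a $[-A,A]^d$-valued Markov process, not necessarily homogeneous, and let $f_0,\dots,f_T$ be discounted payoff functions with values in $[0,L]$. An option which may be exercised at the dates $0,\dots,T$ has the price $V_0=\sup_\tau\mathbf Ef_\tau(X_\tau)$, where $\tau$ ranges over the stopping times. Price and optimal exercise rule are obtained from the continuation values $q_t$, given by
$$q_T=0,\qquad v_t=\max\{f_t,q_t\},\qquad q_t(x)=\mathbf E\{v_{t+1}(X_{t+1})\mid X_t=x\}.$$
Regression based Monte Carlo methods replace each conditional expectation by a regression estimate computed from simulated data.

Kohler (2006) uses smoothing splines for this purpose and selects their parameters at every date on a testing sample. For fixed $T$ he proves that the algorithm adapts to the unknown smoothness of the $q_t$. His induction loses a constant factor at each date. One may suspect that this loss comes from the proof alone, since conditional expectations, the maximum and the smoothing matrix of a spline are all contractions, and splitting of the sample does almost as well as the best parameter.

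In this article we ask whether the selection of the parameters can itself amplify errors, and by how much. It turns out that it can double the error at every date, and that two is the exact factor. The reason is that the responses in the testing sample contain the error of the previous step. A candidate which returns the true $q_t$ is charged with this error, whereas a candidate which almost doubles it is charged slightly less. The main work is to show that smoothing splines can produce such a candidate, and no better one, at every date, until the error is of order one.

Section 2 contains the estimates and the results, and Section 3 the proofs.

## 2 Main results

### 2.1 Definition of the estimates

Set $k_0=\lfloor d/2\rfloor+1$ and fix $K\ge k_0$. For $k_0\le k\le K$ let $W^k$ be the space of continuous functions on $\mathbb R^d$ for which
$$J_k^2(f)=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\int_{\mathbb R^d}|\partial^\alpha f|^2dx$$
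is finite. The smoothing spline with parameter $(k,\lambda)$ for data $(x_i,y_i)$, $i\le\nu$, minimizes
$$\frac1\nu\sum_{i=1}^\nu|f(x_i)-y_i|^2+\lambda J_k^2(f)$$
over $W^k$ (cf. Duchon (1977)). For $\lambda=0$ we take, as usual, a minimizer with smallest $J_k$. If the spline is not unique, any measurable choice is allowed. Its values at the $x_i$ are always unique. We write $T_L$ for truncation to $[-L,L]$.

The algorithm starts with $q_{n,T}=0$. Put $v_{n,t}=\max\{f_t,q_{n,t}\}$. At date $t<T$ it draws $n$ new independent copies of $(X_t,X_{t+1})$ and forms the corresponding pairs $(X_t,v_{n,t+1}(X_{t+1}))$. The first $n_l=\lceil n/2\rceil$ pairs are the learning sample. From them it computes the splines $\tilde q_t^{(k,\lambda)}$ and the candidates $q_t^{(k,\lambda)}=T_L\tilde q_t^{(k,\lambda)}$ for all $(k,\lambda)$ in
$$\mathcal P_n=\{k_0,\dots,K\}\times\{i/n: i=0,1,\dots,n^2\}.\tag{1}$$
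The estimate $q_{n,t}$ is a candidate with smallest sum of squared residuals on the remaining pairs. This is the algorithm of Kohler (2006), except that for even $d$ we omit the order $d/2$, for which the spline is not defined.

If $X_0=x_0$ is constant, the price is estimated by $\hat V_n=v_{n,0}(x_0)$. The estimated exercise rule is $\hat\tau=\min\{t:q_{n,t}(X_t)\le f_t(X_t)\}$, and its loss on a new path is
$$R_n=V_0-\mathbf E\{f_{\hat\tau}(X_{\hat\tau})\mid\text{data}\}.$$

For functions of the state at date $t$ we denote by $\|\cdot\|$ the norm of $L_2(\mathbf P_{X_t})$, and we put $\|g\|_D=\|gI_D\|$.

### 2.2 The exact growth of the error

Fix $k^*\in\{k_0,\dots,K\}$ and $C>0$, and set
$$\beta=\frac{2k^*}{2k^*+d}.$$
Let $\mathcal C_T$ be the class of all stopping problems as above in which each $q_t$ agrees $\mathbf P_{X_t}$-a.s. with some $g_t\in W^{k^*}$ such that $J_{k^*}^2(g_t)\le C$ and $|g_t|\le L$ on $[-A,A]^d$. The letter $c$ stands for positive constants which depend only on $A,C,d,K,L$.

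**Theorem 1** *For all $n\ge2$, all $T$ and every problem in $\mathcal C_T$,*
$$\mathbf E\|q_{n,t}-q_t\|^2\le c\cdot4^{T-t}\cdot n^{-\beta}\qquad(t=0,\dots,T).$$
*If $X_0$ is constant, then $\mathbf E|\hat V_n-V_0|+\mathbf ER_n\le c\cdot2^T\cdot n^{-\beta/2}$.*

Our main result says that this bound is attained.

**Theorem 2** *Assume $K>k_0$. For every $\epsilon>0$ there are $\kappa>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $T\ge5$ there is a problem in $\mathcal C_T$, with finitely many states and constant $X_0$, for which with probability at least $1-\epsilon$*
$$V_0-\hat V_n=R_n\ge\kappa\cdot\min\{1,\;2^T\cdot n^{-\beta/2-\epsilon}\}.$$

**Remark 1.** Let $K>k_0$ and $T_n/\log_2n\to\vartheta$. Price and exercise rule are consistent uniformly on $\mathcal C_{T_n}$ if $\vartheta<k^*/(2k^*+d)$, and they are not if $\vartheta>k^*/(2k^*+d)$. Hence no degree of smoothness protects the algorithm at $\frac12\log_2n$ dates.

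**Remark 2.** In the problems of Theorem 2 all continuation values except $q_{T-1}$ are constant. The problems depend on $n$ and $T$, as is usual for minimax lower bounds. We make no claim about a particular model such as that of Black and Scholes.

### 2.3 Other choices of the parameters

The proof of Theorem 2 uses that (1) contains the value $\lambda=0$ and no value between $0$ and $1/n$. The next theorem shows that exponential growth does not depend on these features. It also covers $K=k_0$.

**Theorem 3** *Let $d/(2k_0)\le\alpha<1$. Replace (1) by any sets $\mathcal P_n\subset\{k_0,\dots,K\}\times[0,\infty)$ of at most polynomially growing size which contain a pair with $\lambda\ge1$ and a pair $(k_0,\lambda)$ with $\lambda\le n^{-2k_0\alpha/d}$. For every $\epsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and $T\ge4$, some problem in $\mathcal C_T$ with finitely many states satisfies with probability at least $1-\epsilon$*
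$$\|q_{n,0}-q_0\|^2\ge n^{-\epsilon}\cdot\min\{2^T\cdot n^{-\beta},\;n^{\alpha-1}\}.$$

**Remark 3.** Here the squared error doubles until it reaches the variance term $\lambda^{-d/(2k_0)}/n$ belonging to $\lambda=n^{-2k_0\alpha/d}$. If, e.g., $d=1$ and $\lambda=0$ is removed from (1), it reaches $n^{-1/2-\epsilon}$ within $O(\log n)$ dates, whatever $k^*$ is. We do not determine the exact base for general grids.

**Remark 4.** Let $m_t(x)=\mathbf E\{v_{n,t+1}(X_{t+1})\mid X_t=x\}$, with $v_{n,t+1}$ held fixed, be the regression function at date $t$. The only property of the selection used for Theorems 2 and 3 is that for large $n$
$$\|q_{n,t}-m_t\|\le\min_{(k,\lambda)\in\mathcal P_n}\|q_t^{(k,\lambda)}-m_t\|+L\,\frac{\log n}{\sqrt n}\tag{2}$$
with probability at least $1-1/n$, given the learning sample and the data of later dates. Both theorems therefore hold also for the oracle which attains the minimum in (2). A larger testing sample does not help.

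For comparison we show that neither the splines nor adaptation to $k^*$ force exponential growth.

**Theorem 4** *Let $T\le n$ and $\lambda_k=(T/n)^{2k/(2k+d)}$, and consider a problem in $\mathcal C_T$.*

*a) If the parameter $(k^*,\lambda_{k^*})$ is used at all dates, then $\mathbf E\|q_{n,t}-q_t\|^2\le c\cdot T\cdot(T/n)^\beta$ for all $t$.*

*b) Let $X_0$ be constant. Let $I_k$ be the interval of radius $\sqrt{T\lambda_k}\log n$ around the price obtained by using $(k,\lambda_k)$ at all dates. Let $\bar V_n$ be the midpoint of the last nonempty set in the sequence $I_{k_0},\ I_{k_0}\cap I_{k_0+1},\dots,\ I_{k_0}\cap\dots\cap I_K$. Then*
$$\mathbf P\left\{|\bar V_n-V_0|>2\sqrt T\,(T/n)^{\beta/2}\log n\right\}\le c/\log^2n.$$

### 2.4 Discussion of related results

The closest work is Kohler (2006), who proves the rate $(\log n/n)^\beta$ in probability for fixed $T$. Theorem 1 removes the logarithm and makes the dependence on $T$ explicit. Splitting at every date is also used by Egloff, Kohler and Todorovic (2007) and by Kohler, Krzyżak and Todorovic (2010). Upper bounds with constants exponential in $T$ appear in Egloff (2005) and Zanger (2013). Della Vecchia and Filipović (2025) study error propagation for kernel ridge regression with deterministic parameters. We know of no earlier lower bound for the effect of the selection.

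The exponential lower bounds known to us have other causes. In Glasserman and Yu (2004) the sample size is exponential in the number of basis functions. In Tsitsiklis and Van Roy (1996, 2001) and in Wang, Foster and Kakade (2020) errors are amplified by extrapolation, because the regression is not carried out under the law of the process. Theorem 2 borrows the idea of extrapolation, but our samples have the correct law. In that situation Tsitsiklis and Van Roy (2001) show that the errors of projections on a fixed linear space grow only like $\sqrt T$. Theorem 4 a) is a result of the same kind, and b) applies the method of Lepski (1990).

Miyaguchi (2022) and Lee et al. (2022) give guarantees for model selection in reinforcement learning. Their procedures select one model for the whole recursion.

## 3 Proofs

### 3.1 A single regression step

In this subsection $(X,Y)$ takes values in $[-A,A]^d\times[-L,L]$, $m$ is its regression function and $\|\cdot\|$ is the norm of $L_2(\mathbf P_X)$. We write $J_k(\cdot,\cdot)$ for the bilinear form of $J_k^2$. The first lemma adapts the leave-one-out argument of Forster and Warmuth (2002) and of Mourtada, Vaškevičius and Zhivotovskiy (2021).

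**Lemma 1** *Let $\hat m$ be the truncated spline with parameter $(k,\lambda)$, $\lambda>0$, computed from $\nu$ independent copies of $(X,Y)$. Let $g\in W^k$ satisfy $|g(X)|\le L$. Then both for $\phi=m$ and for $\phi=g$,*
$$(\mathbf E\|\hat m-\phi\|^2)^{1/2}\le\left(\|m-g\|^2+\lambda J_k^2(g)\right)^{1/2}+c\left(\frac{1+\lambda^{-d/(2k)}}{\nu}\right)^{1/2}.$$

**Proof.** Take $\nu+1$ copies $(X_i,Y_i)$ and identify functions with their vectors of values at the $X_i$. For $y\in\mathbb R^{\nu+1}$ let $f_y$ minimize $|f-y|^2+\nu\lambda J_k^2(f)$. Then
$$\langle y-f_y,\varphi\rangle=\nu\lambda J_k(f_y,\varphi)\qquad(\varphi\in W^k),\tag{3}$$
and the vector of fitted values is $Hy$ for a symmetric matrix $0\le H\le I$. Let $h_i$ be its diagonal entries. With $y=m$ and $\varphi=f_y-g$, (3) gives
$$|Hm-m|^2+|Hm-g|^2\le|m-g|^2+\nu\lambda J_k^2(g).$$
Moreover, given the $X_i$, the expectation of $|H(Y-m)|^2$ is at most $L^2\operatorname{tr}H$.

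Let $u_i$ be the value at $X_i$ of the spline computed without the $i$-th pair. This spline also solves the full problem with $Y_i$ replaced by $u_i$. Hence $(HY)_i=(1-h_i)u_i+h_iY_i$, which implies $|T_Lu_i-T_L(HY)_i|\le2Lh_i$. Therefore
$$|T_Lu-\phi|\le|Hm-\phi|+|H(Y-m)|+2L\sqrt{\operatorname{tr}H}.$$
Since $\mathbf E|T_Lu-\phi|^2=(\nu+1)\mathbf E\|\hat m-\phi\|^2$, it remains to show $\operatorname{tr}H\le c(1+\lambda^{-d/(2k)})$.

Divide $[-A,A]^d$ into $p^d$ equal cubes, where $p=\lceil\lambda^{-1/(2k)}\rceil$. Let $Q$ be the cube of $X_i$ and $\nu_Q$ the number of points in it. Let $f=f_y$ for the $i$-th unit vector $y$. By (3),
$$h_i=f(X_i)=|f|^2+\nu\lambda J_k^2(f).$$
By the Sobolev and Poincaré inequalities there is a polynomial $\pi$ of degree less than $k$ with
$$\sup_Q|f-\pi|^2\le cp^{d-2k}J_k^2(f)\le\gamma h_i,\qquad\text{where }\gamma=cp^{d-2k}/(\nu\lambda).$$
Let $\ell_i$ be the $i$-th diagonal entry of the orthogonal projection of $\mathbb R^{\nu_Q}$ onto the polynomials of degree less than $k$. Then
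$$\pi(X_i)^2\le\ell_i\sum_{X_j\in Q}\pi(X_j)^2\le2\ell_i(1+\nu_Q\gamma)h_i.$$
Together with $h_i^2\le2\pi(X_i)^2+2\gamma h_i$ this yields $h_i\le4\ell_i(1+\nu_Q\gamma)+2\gamma$. In each cube the $\ell_i$ sum to at most $c$. So $\operatorname{tr}H\le c(p^d+\nu\gamma)\le c(1+\lambda^{-d/(2k)})$. □

The next lemma is a variant of Theorem 7.1 in Györfi et al. (2002). It implies (2).

**Lemma 2** *Let $\mathcal G$ be a finite set of functions bounded by $L$, and let $\hat g\in\mathcal G$ minimize the sum of squared residuals on $\nu$ independent copies of $(X,Y)$. Then for $s>0$*
$$\mathbf P\Big\{\|\hat g-m\|>\min_{g\in\mathcal G}\|g-m\|+s\Big\}\le|\mathcal G|\exp\left(-\frac{\nu s^2}{38L^2}\right).$$

**Proof.** Let $g_0$ attain the minimum $a_0$, and let $a=\|g-m\|>a_0+s$. The variable $W=(g(X)-Y)^2-(g_0(X)-Y)^2$ satisfies $|W|\le4L^2$, $\mathbf EW=a^2-a_0^2$ and $\mathbf EW^2\le16L^2(a+a_0)^2$. If $g$ is selected, the sample mean of $W$ is not positive. By Bernstein's inequality this has probability at most $\exp(-\nu(a-a_0)^2/(38L^2))$. □

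### 3.2 Auxiliary results

The results of this subsection serve for Theorems 2 and 3. In these proofs we take $L=1$, which only rescales the payoffs and $C$, and we assume that $n$ is large.

Let $B$ be the open unit ball. Fix a finite set $G\subset\{1/4\le|x|\le1/2\}$ on which no nonzero polynomial of degree less than $K$ vanishes. Write $J_{k,D}$ for $J_k$ with the integral restricted to $D$. The usual equivalence of Sobolev norms gives
$$\|g\|_{W^k(B)}\le c\Big(\max_G|g|+J_{k,B}(g)\Big).\tag{4}$$
By Sobolev's embedding theorem the left-hand side controls the supremum norm on $B$ if $k\ge k_0$, and the $C^{1,1/2}$ norm if $k>k_0$.

A *cell* of radius $h$ is the image of $B$ under a map $x\mapsto y+hx$. Its *guards* are the images of the points of $G$. The first lemma says that a smooth function cannot follow a deviation at a point which is surrounded by heavier guards.

**Lemma 3** *Consider a probability measure and disjoint cells of radius $h$. Assume that each cell contains a marked atom of mass $p$, and that every guard has mass at least $p/\eta$. Let $O$ be the set of marked atoms and $\Gamma$ the set of guards. Then for $f,q\in W^k$ with $0\le q\le7/8$ and any function $m$,*
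$$\|m-q\|_O\le(1+c\sqrt\eta)\|T_1f-m\|+c\sqrt\eta\,\|m-q\|_\Gamma+c\sqrt{ph^{2k-d}}\,J_k(f-q).$$

**Proof.** Put $e=T_1f-q$. In a cell $D$ with marked atom $o$ we have
$$e(o)^2\le c\sum_{x\in\Gamma\cap D}e(x)^2+ch^{2k-d}J_{k,D}^2(f-q).$$
Indeed, if $f$ is truncated at some guard, then $|e|\ge1/8$ there, while $|e(o)|\le2$. Otherwise we use $|e|\le|f-q|$, (4) and scaling. Summation gives $\|e\|_O\le c\sqrt\eta\|e\|_\Gamma+c\sqrt{ph^{2k-d}}J_k(f-q)$, and the triangle inequality finishes the proof. □

For the second lemma let $0<s<r\le1/8$ and let $e_1$ be the first unit vector. The *nodes* of a cell are the images of $G\cup\{0,se_1\}$. The image of $se_1$ is its *lever*, and the image of $re_1$ is its *marked point*. Interpolating splines of order $k>k_0$ continue the slope between centre and lever up to the marked point, whereas those of order $k_0$ ignore it. Accordingly we put $\theta_{k_0}=0$ and $\theta_k=1$ for $k>k_0$.

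**Lemma 4** *For every $\eta\in(0,1)$ there are $0<s_0<r\le1/8$ such that the following holds for $s\le s_0$ and $k_0\le k\le K$. Take $N$ disjoint cells of equal radius with marked points $o_i$, and let $a>0$. Select some of the nodes, and call a cell complete if all its nodes are selected. Let $g$ minimize $J_k$ subject to*

- *$g=as/r$ at the selected levers and $g=0$ at the other selected nodes,*
- *$g(o_i)=y_i$ for $i$ in some set $I$.*

*Then*
$$\sum_{i\text{ complete}}(g(o_i)-\theta_ka)^2\le c\,\eta Na^2+c\sum_{i\in I}(y_i-\theta_ka)^2.$$

**Proof.** After a dilation the radius is one. Let $\Lambda>0$ be the smallest constant such that $\varphi(re_1)^2\le\Lambda J_{k,B}^2(\varphi)$ for all $\varphi\in W^k(B)$ which vanish at the nodes of $B$. By (4), $\Lambda\le c$. For $k>k_0$ we even have $\Lambda\le cr^3$, because $\partial_1\varphi$ is Hölder continuous with exponent $1/2$ and has a zero between $0$ and $se_1$.

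Let $\chi$ be smooth, compactly supported in $B$ and equal to one for $|x|\le1/2$. Choose $\varphi$ as above with $J_{k,B}(\varphi)=1$ and $\varphi(re_1)^2\ge\Lambda/2$, and put $\psi=\chi\varphi/\varphi(re_1)$. Then $\psi$ vanishes at the nodes, $\psi(re_1)=1$, and (4) gives $\Lambda J_k^2(\psi)\le c$.

Next we construct a function $U$ supported in $B$ which equals $s/r$ at the lever, zero at the other nodes and $\theta_k$ at $re_1$, and which satisfies $\Lambda J_k^2(U)\le\eta$. For $k>k_0$ take $U(x)=\chi(4x)x_1/r$. Then $\Lambda J_k^2(U)\le cr$, and we fix $r$ so small that this is at most $\eta$. For $k=k_0$ and $\sqrt s\le r$ take
$$U(x)=\frac{x_1}r\,\zeta\left(\frac{\log|x|}{\log s}\right),$$
where $\zeta$ is smooth, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. If $d=1$, then $J_1^2(U)\le c\sqrt s/r^2$. If $d\ge2$, then $k_0\geq 2$, and the derivatives of order $k_0$ are supported in $s\le|x|\le\sqrt s$ and bounded by $c|x|^{1-k_0}/(r|\log s|)$. Since $2k_0\le d+2$, this gives $J_{k_0}^2(U)\le c/(r^2|\log s|)$. In both cases it suffices to take $s_0$ small.

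Let $U_i$ and $\psi_i$ be the translates to the $i$-th cell, and put
$$F=a\sum_iU_i,\qquad F'=\sum_{i\in I}(y_i-\theta_ka)\psi_i.$$
The function $F+F'$ satisfies the constraints, so $J_k(g-F)\le2J_k(F)+J_k(F')$. In a complete cell $g-F$ vanishes at all nodes. Hence the sum in the assertion is at most
$$\Lambda J_k^2(g-F)\le8Na^2\Lambda J_k^2(U)+2\Lambda J_k^2(\psi)\sum_{i\in I}(y_i-\theta_ka)^2.\qquad\square$$

The last lemma provides the initial error which will be amplified. From now on
$$b=n^{-\beta/2}/\log n,\qquad v=1/2+3b.$$

**Lemma 5** *Let $\mathcal P_n$ have at most polynomial size and contain a pair with $\lambda\ge1$. Let $0\le S\le T-4$. Assume that $X_{S+1}$ takes four values, each with probability at least $n^{-1/2}$, and that $f_{S+1}\ge v-b$. Then process and payoffs can be continued up to date $T$, with finitely many states, such that*

- *$q_{S+1}=\dots=q_{T-2}=v$, and $q_{T-1}$ satisfies the condition in the definition of $\mathcal C_T$,*
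- *$v_{n,S+1}=f_{S+1}$ at all four states with probability $1-o(1)$, uniformly in $S$ and $T$.*

**Proof.** At the dates $S+2,\dots,T-2$ there is a single state, with payoff zero. Put $a=3b$ and $N=\lfloor c_1a^{-d/k^*}\rfloor$. Let $X_{T-1}$ be uniform on points $x_1,\dots,x_N$ with mutual distances at least $cN^{-1/d}$. For signs $\xi_j=\xi(x_j)$, let $f_T(X_T)$ given $X_{T-1}=x_j$ be a Bernoulli variable with mean $1/2+a\xi_j$. Let $f_{T-1}=vI_{\{\xi=-1\}}$. Then $v_{T-1}=v$. Using disjoint bumps we can extend $q_{T-1}=1/2+a\xi$ to a function with values in $[0,1]$ and $J_{k^*}^2\le ca^2N^{2k^*/d}$. This is at most $C$ if $c_1$ is small.

Now choose the signs independently and uniformly. Given the learning sample of date $T-1$ they remain independent, with means $\bar\xi_j=\tanh(Z_j\operatorname{artanh}2a)$. Here $Z_j$ is the number of ones minus the number of zeros observed at $x_j$. Since $\mathbf EZ_j^2\le n/N+(2an/N)^2$ and $na^2/N\to0$, we have $\mathbf E\|\bar\xi\|^2\to0$.

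By Hoeffding's inequality, with probability tending to one all the functions $e=q_{T-1}^{(k,\lambda)}-1/2$ satisfy
$$|\langle e,\xi\rangle|\le\big(\|\bar\xi\|+N^{-1/2}\log n\big)\|e\|,$$
where the inner product is that of $L_2(\mathbf P_{X_{T-1}})$. So the maximum of $|\langle e,\xi\rangle|/\|e\|$ over the candidates, which is at most one, tends to zero in $L_2$.

Let $e=q_{n,T-1}-1/2$ and $\mathbf E\|e\|^2=a^2x^2$. By (2) and Lemma 1 with $g=1/2$ and $\lambda\ge1$,
$$a^2\big(x^2-o(1)x+1\big)\le\mathbf E\|e-a\xi\|^2\le a^2(1+o(1)).$$
Hence $x\to0$.

We have $v_{n,T-1}\le1/2+aI_{\{\xi=-1\}}+|e|$, and $q_{n,T-2}$ is the mean of $n_l$ new values of this function. Therefore
$$q_{n,T-2}\le1/2+a/2+o_{\mathbf P}(a),$$
which is at most $v-b$ with probability $1-o(1)$. By Fubini's theorem the last statement holds for some fixed choice of the signs. At the dates $T-3,\dots,S+1$ the responses are constant, and every candidate reproduces them at each observed state. All four states of date $S+1$ are observed with probability $1-o(1)$. □

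### 3.3 Proof of Theorem 1

Put $\varepsilon_t=(\mathbf E\|q_{n,t}-q_t\|^2)^{1/2}$. Jensen's inequality gives
$$\|m_t-q_t\|\le\|q_{n,t+1}-q_{t+1}\|.\tag{5}$$
Let $\lambda=\lceil n^{1-\beta}\rceil/n$. We condition on the data of later dates, integrate the bound of Lemma 2, and apply Lemma 1 with $g=g_t$ and $\phi=m_t$. This yields
$$(\mathbf E\|q_{n,t}-m_t\|^2)^{1/2}\le(\mathbf E\|q_t^{(k^*,\lambda)}-m_t\|^2)^{1/2}+c\sqrt{\frac{\log n}n}\le\varepsilon_{t+1}+cn^{-\beta/2}.$$
Using (5) once more we get $\varepsilon_t\le2\varepsilon_{t+1}+cn^{-\beta/2}$, and the first assertion follows.

Clearly $\mathbf E|\hat V_n-V_0|\le\varepsilon_0$. A wrong decision at date $t$ costs $|q_t-f_t|$ relative to $v_t$, and it occurs only where $|q_t-f_t|\le|q_{n,t}-q_t|$. Backward induction gives $\mathbf ER_n\le\sum_t\varepsilon_t$. □

### 3.4 Proof of Theorem 2

We may assume $\epsilon\le(1-\beta)/4$. Put $\rho=2^{-\epsilon/4}$, so that $1.8<2\rho^2<2$. The number $\eta>0$ will be chosen small, depending on $\epsilon$ but not on $n$ or $T$. Take $r$ and $s_0$ from Lemma 4. The proof has five steps.

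*In the first step* we construct the problem. Let $S$ be the largest integer with $S\le T-4$ and $(2\rho^2)^Sb\le1/4$. Then $1\le S\le\log_2n$. For $1\le t\le S+1$ set
$$a_t=(2\rho^2)^{S+1-t}b,\qquad p_t=\frac{\kappa_0\,\rho^{t-1}}{\log(1/a_1)},\qquad\omega_t=a_t\sqrt{p_t},$$
$$N_t=\lceil np_t/\eta\rceil,\qquad M_t=4\log\frac{8^t}{\eta^4a_1^2}.$$
The constant $\kappa_0>0$ can be chosen independently of $n$ and $T$ such that
$$p_1+\sum_{t=1}^S(|G|+2)N_tM_t/n\le1/4.\tag{6}$$
Since $\rho^S\ge n^{-\epsilon/4}$, we have
$$\omega_t\ge p_ta_t\ge n^{-1/2+\epsilon}.\tag{7}$$

Let $b'=s_0b$. At date $t\in\{1,\dots,S\}$ take $N_t+1$ disjoint cells of radius $n^{-2}$ in $[-A,A]^d$, with $s=rb'/a_t$. Thus $a_ts/r=b'$. One cell is special. It contains just three states: its centre $z$, its lever $w$ and its marked point $u$. In the other $N_t$ cells, which we call ordinary, every node is a state of mass $M_t/n$ and every marked point is a state of mass $p_t/N_t\le\eta/n$. Let $O_t$ be the set of these marked points. At date $S+1$ the states are $z,w,u$ and one further point $o$, and $O_{S+1}=\{o\}$.

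The process starts at a point $x_0$. At date one, $z$ and $w$ have mass $1/4$ each and $u$ has the remaining mass. From date $t\in\{1,\dots,S\}$ to date $t+1$ the process moves as follows.

- From $w$ and the ordinary levers it moves to $w$.
- From $z$ and the other ordinary nodes it moves to $z$.
- From $O_t$ it moves with probability $\rho$ to a uniformly chosen point of $O_{t+1}$, and otherwise to $z$.
- From $u$ it moves to the ordinary nodes of date $t+1$, with the probabilities needed to give them their masses, and otherwise to $u$.

By (6) the states $z,w,u$ always have mass at least $1/4$.

We put $f_0=v-p_1a_1/2$ and $f_1=\dots=f_S=0$. The payoff $f_{S+1}$ equals $v$ at $z$ and $u$, $v-b'$ at $w$, and $v-b$ at $o$. The later dates are given by Lemma 5. Then $q_0=\dots=q_{T-2}=v=V_0$, and the problem belongs to $\mathcal C_T$.

Let $D_t=v-v_{n,t}$. We show by backward induction that, outside an event of small probability,
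$$D_t(z)=0,\qquad D_t(w)=b',\qquad\|D_t-a_t\|_{O_t}\le\eta^{1/3}\omega_t.\tag{8}$$
For $t=S+1$ this follows from Lemma 5. So let $1\le t\le S$, condition on the data of later dates, and assume (8) for $t+1$. Then the responses are exactly $v-b'$ at the levers and $v$ at the other nodes. On $O_t$ the function $v-m_t$ equals a constant $\mu$. Because $\rho a_{t+1}=a_t/(2\rho)$,
$$|\mu-a_t/(2\rho)|\le\eta^{1/3}a_t.\tag{9}$$

*In the second step* we consider the learning sample. Call an ordinary cell complete if all its nodes occur in this sample. We claim that the following statements hold with probability at least $1-c\eta^22^{-t}-cn^{-2\epsilon}$.

(i) The states $z,w,u$ occur, and the mean response at $u$ differs from $m_t(u)$ by at most $n^{-1/2}\log n$.

(ii) The incomplete ordinary cells have total mass at most $\eta\omega_t^2$.

(iii) The sum of $(v-Y)^2+a_t^2$ over the learning pairs $(X,Y)$ with $X\in O_t$ is at most $3n\omega_t^2$.

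Statement (i) follows from Hoeffding's inequality. A given node is missing with probability at most $e^{-M_t/2}$. Using $Me^{-M/2}\le4e^{-M/4}$ and $a_t\ge2^{-t}a_1$, we see that the mass in (ii) has expectation at most
$$c\,\frac{p_t}\eta M_te^{-M_t/2}\le c\,\eta^32^{-t}\omega_t^2,$$
and Markov's inequality applies. The sum in (iii) has independent terms in $[0,2]$ and expectation at most $n_lp_t(4a_{t+1}^2+a_t^2)\le2n\omega_t^2$. So (iii) follows from Chebyshev's inequality and (7).

*In the third step* we compute the errors of all candidates, assuming (i)–(iii). For $\lambda=0$ we apply Lemma 4 to $g=v-\tilde q_t^{(k,0)}$. Here $y_i$ is the mean of $v-Y$ at an observed marked point. By (iii) and (7),
$$\sum_{i\in I}(y_i-\theta_ka_t)^2\le6n\omega_t^2+4\le c\,\eta N_ta_t^2,$$
where the term 4 accounts for $u$. We multiply the inequality of the lemma by $p_t/N_t$. Truncation does not increase the distance to $v-\theta_ka_t\in[0,1]$, and the incomplete cells are covered by (ii). Hence
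$$\|v-q_t^{(k,0)}-\theta_ka_t\|_{O_t}\le c\sqrt\eta\,\omega_t.\tag{10}$$
At all observed nodes, including $z$ and $w$, this candidate equals $m_t$. So (i), (ii) and (7) give $\|q_t^{(k,0)}-m_t\|_{O_t^c}\le c\sqrt\eta\,\omega_t$. With (9) we obtain
$$\Big|\,\|q_t^{(k,0)}-m_t\|-\big|\theta_k-\tfrac1{2\rho}\big|\,\omega_t\Big|\le c\,\eta^{1/3}\omega_t.\tag{11}$$

For $\lambda\ge1/n$, comparison with the zero function gives $J_k^2(\tilde q_t^{(k,\lambda)})\le n$. We apply Lemma 3 to the ordinary cells with $q=v$. The function $m_t-v$ vanishes at the guards, and the last term in the lemma is at most $c/n$. Thus
$$\|q_t^{(k,\lambda)}-m_t\|\ge\big(\tfrac1{2\rho}-c\,\eta^{1/3}\big)\omega_t.\tag{12}$$

*In the fourth step* we close the induction. We have $1-\frac1{2\rho}<\frac1{2\rho}$. If $\eta$ is small, (2), (7), (11) and (12) therefore force the selection of a pair $(k,0)$ with $k>k_0$. This candidate interpolates at $z$ and $w$ and satisfies (10) with $\theta_k=1$. Both properties are preserved when we take the maximum with $f_t=0$. This proves (8) for small $\eta$. All exceptional events together have probability at most $c\eta^2+o(1)$.

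*In the fifth (and last) step* we pass to the price. Let $\Delta_t$ be the integral of $D_t$ with respect to $\mathbf P_{X_t}$ over the set consisting of $u$ and the ordinary nodes. Then $\Delta_{S+1}=0$. The process is in this set at date $t+1$ if and only if $X_t=u$, so
$$\Delta_{t+1}=\mathbf P\{X_t=u\}\,(v-m_t(u)).$$
We have $D_t\ge0$ at the observed nodes and $D_t\ge-1$ at the others. By (i) and (ii),
$$\Delta_t\ge\Delta_{t+1}-\eta\omega_t^2-n^{-1/2}\log n.$$
Since $\sum_t\omega_t^2\le2\omega_1^2\le p_1a_1/2$, (7) yields $\Delta_1\ge-\eta p_1a_1$. Together with (8) this gives
$$v-m_0(x_0)=\int D_1\,d\mathbf P_{X_1}\ge(1-\eta^{1/3}-\eta)\,p_1a_1\ge\tfrac34p_1a_1.$$

The value $q_{n,0}(x_0)$ is a sample mean with conditional expectation $m_0(x_0)$. By (7) it is at most $f_0$ with probability $1-o(1)$. In that case $\hat\tau=0$ and $V_0-\hat V_n=R_n=p_1a_1/2$.

If $S<T-4$, then $a_1>1/8$, and $p_1a_1$ is bounded below by a positive constant. If $S=T-4$, then $a_1\ge2^{T-4}n^{-\epsilon/2}b$, and hence $p_1a_1\ge2^Tn^{-\beta/2-\epsilon}$ for large $n$. □

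### 3.5 Proof of Theorem 3

This time there is no extrapolation. We arrange that a candidate can reproduce the old error only if it also reproduces new noise of slightly smaller size. The proof has four steps.

*In the first step* we construct the problem. Since $\alpha\ge d/(2k_0)>1-\beta$, we can fix $\alpha'$ with
$$\max\{1-\beta,\ \alpha\beta,\ \alpha-\epsilon/2\}<\alpha'<\alpha.$$
Put $p=n^{-\alpha'}$, $h=p^{1/d}$ and $\delta=1/\log n$. Then $ph^{2k-d}=h^{2k}\le n^{-\alpha'/\alpha}$ for all $k\ge k_0$.

Fix three disjoint closed cubes $Q_0,Q_1,Q_2\subset[-A,A]^d$ and points $z_j\in Q_j$. Let $q-v$ be a fixed smooth function of compact support, with values in $[0,2\sigma]$, which equals $j\sigma$ on $Q_j$. The constant $\sigma\in(0,1/8]$ is so small that $J_{k^*}^2(q)\le C$.

Let $\rho<1$ be close to one, and define for $0\le t\le S$
$$N_{S+1}=\lceil\delta^2/p\rceil,\quad\mathcal E_{S+1}=N_{S+1}pb^2,\quad\mathcal E_t=(1+\rho)\mathcal E_{t+1},\quad N_t=\lfloor\rho\,n_l\,\mathcal E_{t+1}/\sigma^2\rfloor.$$
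Here $S$ is the largest integer with $S\le T-4$ for which $\mathcal E_0\le\delta^2n^{\alpha'-1}$. Then $S\ge0$, $(1+\rho)^{S+1}\le n$ and $\sum_tN_t\le c\delta^2/p$. Moreover, $\mathcal E_t\ge\delta^4n^{-\beta}$, so $h^{2k}$ and $\log^2n/n$ are $o(\mathcal E_t)$.

For $0\le j\le S+1$ take $N_j$ cells of radius $\delta h$, which form *generation* $j$. Generation $S+1$ lies in $Q_0$ and the others lie in $Q_1$. The centres and the points $z_0,z_1,z_2$ have mutual distances at least $2h$. At date zero each centre has mass $p$, and each guard of a generation $j\ge1$ has mass $p/\delta$. These masses add up to $O(\delta)$. The rest is divided equally among $z_0,z_1,z_2$. Up to date $S+1$ the process moves as follows.

- At $z_0,z_1,z_2$ it rests.
- At a centre of generation $j\le S$ it rests until date $j$. Then it jumps to $z_0$ or $z_2$ with equal probabilities.
- At a guard of generation $j\le S$ it rests until date $j-1$. Then it jumps to $z_1$.
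- In generation $S+1$ it rests until date $S$. Then it jumps from the guards to $z_0$ and from the centres to a new state $o$.

The payoffs vanish up to date $S$. We put $f_{S+1}(z_j)=v+j\sigma$ and $f_{S+1}(o)=v-b$, and continue by Lemma 5. Then $q_t=v_t=q$ at all states of the dates $t\le S$, and the problem belongs to $\mathcal C_T$.

For $t\le S$ let $Z_t$ be the set of centres of generation $t$, and $O_t$ the set of centres of the generations $j>t$. At date $t$ the guards around $O_t$ are present and those around $Z_t$ are not. Put $F_t=O_t\cup Z_t$ and $F_{S+1}=\{o\}$. With $e_t=v_{n,t}-v_t$ and $\eta=(1-\sqrt\rho)/2$ we show by backward induction that
$$\big|\,\|e_t\|_{F_t}-\sqrt{\mathcal E_t}\,\big|\le\eta\sqrt{\mathcal E_t},\qquad\|e_t\|_{F_t^c}\le\eta\sqrt{\mathcal E_t}.\tag{13}$$
Lemma 5 gives this for $t=S+1$. Assume it for $t+1$, condition on the data of later dates and write $\mathcal E=\mathcal E_{t+1}$. All terms $o(\cdot)$ below are uniform in $t$ and $T$.

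*In the second step* we describe the data. We have $X_{t+1}\in F_{t+1}$ if and only if $X_t\in O_t$, and the moves from $O_t$ are deterministic. Hence
$$\|m_t-q\|_{O_t}=\|e_{t+1}\|_{F_{t+1}},\qquad\|m_t-q\|_{O_t^c}\le\eta\sqrt{\mathcal E},\qquad\|m_t-q\|_{Z_t}=o(\sqrt{\mathcal E}).\tag{14}$$
The last relation holds because $|e_{t+1}(z_j)|\le2\sqrt{\mathcal E}$ and $Z_t$ has mass $o(1)$.

Every state has mass at least $p$. By Chernoff's inequality all frequencies in the learning sample equal their expectations up to a factor $1+o(1)$. Let $y(x)$ be the mean response at the state $x$. Outside $Z_t$ we have $y=m_t$. Given the design, the values of $y-m_t$ on $Z_t$ are independent, and each is $\sigma+o(1)$ times a mean of $(1+o(1))n_lp$ independent random signs. Their fourth moments are at most three times their squared variances. Since $N_t$ exceeds a positive power of $n$, Chebyshev's inequality gives
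$$\|y-m_t\|^2=(1+o(1))N_t\sigma^2/n_l=(\rho+o(1))\mathcal E.\tag{15}$$
The exceptional probabilities can be taken smaller than a negative power of $n$, so they may be summed over the $O(\log n)$ dates.

*In the third step* we compare the candidates. Let $f=\tilde q_t^{(k,\lambda)}$. Comparison with $q$ gives
$$\lambda J_k^2(f)\le c(\mathcal E+\lambda).\tag{16}$$
Let $\Sigma$ be a set of states, each of which has distance at least $h'$ from all other states. A sum $\varphi$ of disjoint bumps equals $y-f$ on $\Sigma$, vanishes at the other states and satisfies $J_k^2(\varphi)\le c\|y-f\|_\Sigma^2/(ph'^{\,2k-d})$. The normal equations give $\|y-f\|_\Sigma^2\le c\lambda J_k(f)J_k(\varphi)$. So by (16)
$$\|T_1f-y\|_\Sigma^2\le\|f-y\|_\Sigma^2\le c\,(\mathcal E+\lambda)\,\frac{\lambda}{ph'^{\,2k-d}}.\tag{17}$$

For the pair $(k_0,\lambda)$ with $\lambda\le n^{-2k_0\alpha/d}$ we use (17) with the set of all states and $h'=c\delta h$. The right-hand side is $o(\mathcal E)$ because $\alpha'<\alpha$. By (15) and (2),
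$$\|q_{n,t}-m_t\|\le(\sqrt\rho+o(1))\sqrt{\mathcal E}.\tag{18}$$

If $\lambda>\sqrt\delta\,h^{2k}$, then (16) gives
$$p(\delta h)^{2k-d}J_k^2(f-q)\le c\,\delta h^{2k}(\mathcal E/\lambda+1)=o(\mathcal E).$$
We apply Lemma 3 to the cells around $O_t$, with $\delta$ in the role of $\eta$. By (13) and (14) it yields $\|T_1f-m_t\|\ge(1-\eta-o(1))\sqrt{\mathcal E}$. Since $1-\eta>\sqrt\rho$, (18) shows that such a pair is not selected.

*In the fourth (and last) step* we close the induction. The selected pair satisfies $\lambda\le\sqrt\delta\,h^{2k}$. So (17) with $\Sigma=Z_t$ and $h'=h$ gives $\|q_{n,t}-y\|_{Z_t}=o(\sqrt{\mathcal E})$. By (15), the set $Z_t$ alone contributes $(\rho+o(1))\mathcal E$ to $\|q_{n,t}-m_t\|^2$. By (18), its complement contributes $o(\mathcal E)$. Therefore
$$\|v_{n,t}-y\|\le\|q_{n,t}-y\|=o(\sqrt{\mathcal E}).$$
Now (14) and (15) give
$$\|e_t\|_{F_t}=\big(\|e_{t+1}\|_{F_{t+1}}^2+\rho\mathcal E\big)^{1/2}+o(\sqrt{\mathcal E}),\qquad\|e_t\|_{F_t^c}\le(\eta+o(1))\sqrt{\mathcal E}.$$
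Both left-hand sides in (13) are thus at most $(\eta+o(1))\sqrt{\mathcal E}\le\eta\sqrt{\mathcal E_t}$.

We conclude that $\|q_{n,0}-q_0\|^2\ge\|e_0\|^2\ge\mathcal E_0/4$ with probability $1-o(1)$. If $S<T-4$, then $\mathcal E_0\ge\delta^2n^{\alpha'-1}/2$. If $S=T-4$ and $\rho$ is close enough to one, then
$$\mathcal E_0\ge(1+\rho)^{T-3}\delta^4n^{-\beta}\ge2^{T-3}\delta^4n^{-\beta-\epsilon/2}.$$
In both cases the assertion follows. □

### 3.6 Proof of Theorem 4

Let $\lambda=\lambda_{k^*}$, and define $\varepsilon_t$ as in Subsection 3.3. Lemma 1 with $\phi=g=g_t$ and (5) give
$$\varepsilon_t\le(\varepsilon_{t+1}^2+C\lambda)^{1/2}+s,\qquad\text{where }s^2=c\lambda^{-d/(2k^*)}/n=c\lambda/T.$$
By induction $\varepsilon_{T-j}\le\sqrt{jC\lambda}+js$. This proves a).

For b) we multiply $g_t$ by a fixed smooth function of compact support which equals one on $[-A,A]^d$. By the norm equivalence used in (4), the product satisfies $J_k^2\le c$ for all $k_0\le k\le k^*$. So a) applies to each of these orders, and Chebyshev's inequality gives $\mathbf P\{V_0\notin I_k\}\le c/\log^2n$. If $V_0$ belongs to all these intervals, then $\bar V_n\in I_{k^*}$. □
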